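\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\title{Localization exponents for object detection under the linear subspace model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear subspace model, a noisy image contains translates of unknown elements of a known $M$-dimensional space of smooth functions. A small shift of an object can be imitated by a change of its coefficients, and we ask which rates of localization can result. We show that every space has a rational exponent $\kappa\le 2M-1$ such that, if the centers are identifiable, the best localization error for objects of norm $a$ scales as $a^{-1/\kappa}$. The bound $2M-1$ is sharp. In one dimension, and for rotation-invariant spaces, the possible exponents are exactly the odd positive integers. For general spaces in any higher dimension, they are exactly $1$ and the rational numbers that are at least $3$. We give an algorithm that attains the minimax accuracy in white noise, including its constant. In one dimension, whenever $\kappa>1$, picking the highest peaks of the score map is worse by exactly a factor of two, which amounts to a factor of $4^\kappa\ge64$ in signal-to-noise ratio.
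\end{abstract}

\section{Introduction}\label{sec:introduction}

In many imaging problems, such as particle picking in cryo-electron microscopy, one has to find an unknown number of objects of unknown shapes and report their centers. Eldar, Mor Waknin, Davenport, Bendory, Schwartzman and Shkolnisky~\cite{Eldar} studied this task under the \emph{linear subspace model}, in which each object is a translate of an element of a known finite-dimensional space $V$. Their algorithm picks the highest peaks of a score map. It asymptotically controls the family-wise error rate (FWER) or the false discovery rate with power tending to one, where a detection is true if it lies in a cube of side $\delta$ around a center. Recently, Mor Waknin and Shkolnisky~\cite{MorWaknin} treated rotated templates using steerable (rotation-invariant) spaces, and reduced the required signal-to-noise ratio (SNR) to the logarithm of the image volume. In both works $\delta$ is fixed, and a localization property is assumed at that $\delta$.

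We ask how fast $\delta$ can shrink as the objects become stronger, and which rates occur as $V$ ranges over all spaces. For a nondegenerate peak, the error is inversely proportional to the amplitude, up to a logarithm; see Green and Taylor~\cite{Green} and the references there. The linear subspace model can behave differently. If $V$ contains a function and its derivative, then a shift of this function is, to first order, a change of its coefficients.

The closest work we know of is by Debarnot and Weiss~\cite{Debarnot}, who locate isolated spikes blurred by an unknown operator from a known subspace. They identify the smallest principal angle between the subspaces attached to two locations as the governing quantity, and bound the error of the highest peak in terms of an assumed lower bound for this angle. Slow rates caused by a degenerate Fisher information are also known in other models~\cite{Rotnitzky}, notably in finite mixtures, where Heinrich and Kahn~\cite{Heinrich} found minimax rates that are odd roots of the parametric rate. To our knowledge, the possible orders of vanishing of the angle between a space and its translates have not been determined.

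Our contribution is four-fold. First, we prove that in the worst direction this angle vanishes to a rational order $\kappa\le2\dim V-1$. The proof reduces the bound to P\'olya's theorem on two-point interpolation~\cite{Polya}. Second, we determine all possible values of $\kappa$ in every dimension. Third, we show that $\kappa$ gives the minimax localization rate, and attain the sharp constant by moving each peak to the midpoint of a confidence set. The principles used here, namely moduli of continuity and central estimators, are classical~\cite{Donoho,Micchelli}. Fourth, we prove that without this correction the error doubles, for every one-dimensional model with $\kappa>1$ and for a family of steerable models in every dimension.

Section~\ref{sec:theory} states the model, the algorithm and the theorems. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:future} discusses limitations. The proofs are in the appendices.

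\section{Theory}\label{sec:theory}
\subsection{Problem setup}\label{sec:setup}

We write $|t|$ for the maximum norm of a vector, $\norm{f}$ for the norm in $L^2(\R^d)$, and $C(t,r)$ for the open cube with center $t$ and side $r$. Let $T_hf=f(\cdot-h)$. Let $\psi_1,\dots,\psi_M$ be known real orthonormal $C^\infty$ functions with compact support in $C(0,B)$, and let $V$ be their span. We observe on $\overline{C(0,L)}$
\begin{equation}\label{eq:model}
y=x+z,\qquad x=\sum_{i=1}^N x_i,\qquad x_i\in T_{\tau_i}V,
\end{equation}
where $N$, the objects $x_i$ and their centers $\tau_i$ are unknown. This is the model of~\cite{Eldar}, except that we take $z$ to be standard Gaussian white noise.

A procedure returns a finite set of points. It achieves \emph{recovery at $\delta$} if it returns exactly $N$ points, one in each cube $C(\tau_i,\delta)$. As in~\cite{Eldar}, its FWER is the probability of returning a point outside these cubes, and its power is the expected fraction of the cubes that contain a returned point.

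\subsection{Algorithm's outline}\label{sec:algorithm}

Let $U_k$ be the span of the partial derivatives of order at most $k$ of the elements of $V$, and let $U=U_{2M-1}$. Extend $\psi_1,\dots,\psi_M$ to an orthonormal basis $\psi_1,\dots,\psi_{M'}$ of $U$. Set
\[
\Omega=\overline{C(0,L-B)},\qquad \lambda=\sqrt{2d\log L},\qquad \mu=\lambda+\sqrt\lambda .
\]
\begin{enumerate}
\item For $t\in\Omega$, compute the score map and the residual map
\[
S^y(t)=\sum_{j=1}^{M}\ip{y}{T_t\psi_j}^2,\qquad R^y(t)=\sum_{j=M+1}^{M'}\ip{y}{T_t\psi_j}^2 .
\]
\item While $S^y\ge4\lambda^2$ somewhere in the remaining part of $\Omega$, record a maximizer $t_i$ of $S^y$ over that part and remove the cube $C(t_i,3B)$.
\item For each recorded peak, form the set
\[
K_i=\Big\{t\in\Omega\cap\overline{C(t_i,B)}:\ \sqrt{S^y(t)}\ge\sqrt{S^y(t_i)}-2\mu,\quad R^y(t)\le\mu^2\Big\}.
\]
\item Return the center of the smallest axis-parallel box containing $K_i$ (or $t_i$, if $K_i$ is empty).
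\end{enumerate}
We call this algorithm the \emph{midpoint rule}. Returning the points $t_i$ of step~2 is the \emph{peak rule}. It is the peak selection of~\cite{Eldar}, with a fixed erasing box and an explicit threshold.

The idea of step~3 is that a slightly shifted object lies almost entirely in $U$. Hence $R^y(t)$ measures the part of the object that cannot be explained by a center at $t$, and at the true center it consists of noise only. The algorithm does not need to know the norms of the objects or the exponent defined below.

\subsection{Theoretical guarantees}\label{sec:theorem}

We begin with the geometry of $V$, which does not involve the noise.

\begin{definition}[Angle function]
For $h\in\R^d$, let
\[
\gamma(h)=\min\{\norm{T_hf-g}:\ f,g\in V,\ \norm f=1\}.
\]
\end{definition}

This is the sine of the smallest principal angle between $V$ and $T_hV$. For a single object $x$ centered at $\tau$, we have $S^x(\tau)-S^x(\tau+h)\ge\gamma(h)^2\norm x^2$, with equality for the worst object. Thus $\gamma^2$ is the margin in the localization property of~\cite{Eldar} for an isolated object.

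\begin{theorem}\label{thm:exponent}
For every $V$ there are a constant $c_V>0$ and a rational number $\kappa$ such that
\[
\min_{|h|=s}\gamma(h)=(c_V+o(1))\,s^\kappa\quad\text{as }s\to0,\qquad\text{and}\qquad 1\le\kappa\le2M-1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exponent}.
\end{proof}

We call $\kappa$ the \emph{localization exponent} of $V$. For a nonzero $\phi\in C_c^\infty(C(0,B))$, let $V_n(\phi)$ be the span of the partial derivatives of $\phi$ of order at most $n$. This space is steerable when $\phi$ is radial.

\begin{theorem}\label{thm:spectrum}
The localization exponent has the following properties.
\begin{enumerate}
\item[(a)] If no nonzero element of $V$ has a directional derivative in $V$, then $\kappa=1$. Otherwise $\kappa\ge3$.
\item[(b)] If $d=1$, or if $V$ is steerable, then $\kappa$ is an odd integer.
\item[(c)] The space $V_n(\phi)$ has $\kappa=2n+1$. For every $d$ and $M$, some space has $\kappa=2M-1$.
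\item[(d)] If $d\ge2$, then for all integers $n\ge1$ and $k\ge2n$, some space of dimension $2k$ has $\kappa=1+k/n$.
\end{enumerate}
Consequently, the set of all localization exponents is
\[
\{1,3,5,\dots\}\ \text{ if } d=1,\qquad\qquad \{1\}\cup\big(\mathbb Q\cap[3,\infty)\big)\ \text{ if } d\ge2 .
\]
The spaces in (c) and (d) satisfy Assumption~1 below.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spectrum}.
\end{proof}

We now fix $V$, let $L\to\infty$, and make the following assumptions.

\begin{assumption}\leavevmode
\begin{enumerate}
\item $V\cap T_hV=\{0\}$ for every $h\ne0$.
\item $\tau_i\in\overline{C(0,L-3B)}$ for all $i$, and $|\tau_i-\tau_j|\ge3B$ for $i\ne j$.
\item $\norm{x_i}\ge a_L$ for all $i$, where $a_L^2/\log L\to\infty$.
\end{enumerate}
\end{assumption}

Assumption~1 is necessary, since otherwise some object has two different centers. Assumption~2 lets us treat each object separately. Assumption~3 is the regime in which the accuracy below tends to zero. Let $\mathcal X_L$ be the set of configurations with $N\ge1$ that satisfy Assumptions~2 and~3, and put
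\begin{equation}\label{eq:delta}
\delta_L=\left(\frac{2\sqrt{2d\log L}}{c_V\,a_L}\right)^{1/\kappa}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Under Assumptions~1--3, the following hold for every $0<\epsilon<1$ as $L\to\infty$.
\begin{enumerate}
\item[(a)] The midpoint rule satisfies $\inf_{\mathcal X_L}\mathbb P[\text{recovery at }(1+\epsilon)\delta_L]\to1$.
\item[(b)] Every procedure satisfies $\inf_{\mathcal X_L}\mathbb P[\text{recovery at }(1-\epsilon)\delta_L]\to0$.
\item[(c)] At $\delta=(1-\epsilon)2^{-1/\kappa}\delta_L$, every procedure satisfies $\inf_{\mathcal X_L}\mathrm{Power}\le\sup_{\mathcal X_L}\mathrm{FWER}+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

In (a), the power tends to one and both error rates tend to zero. By (c), the order of $\delta_L$ remains optimal if we ask only for power tending to one and FWER at most some $\alpha<1$. Our last result concerns the peak rule.

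\begin{theorem}\label{thm:peak}
Under Assumptions~1--3, for every $0<\epsilon<1$ the peak rule satisfies
\[
\inf_{\mathcal X_L}\mathbb P[\text{recovery at }(2+\epsilon)\delta_L]\to1 .
\]
If $d=1$ and $\kappa>1$, or if $d$ is arbitrary and $V=V_n(\phi)$ with $n\ge1$, then it also satisfies
\[
\inf_{\mathcal X_L}\mathbb P[\text{recovery at }(2-\epsilon)\delta_L]\to0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:peak}.
\end{proof}

By~\eqref{eq:delta}, in these cases the peak rule needs $4^\kappa$ times the energy $a_L^2$ that the midpoint rule needs for the same accuracy. The reason is that the hardest objects fit two distinct centers well and fit no center between them. The highest peak falls near one of the two, and sometimes it is the wrong one.

\section{Examples}\label{sec:examples}

\subsection{A template and its derivatives}
A natural way to tolerate misalignment is to add the first derivatives of a template $\phi$ to the basis. This gives $V_1(\phi)$ and changes $\kappa$ from $1$ to $3$. Halving the optimal $\delta$ then takes $64$ times the SNR instead of $4$ times, and the peak rule loses a further factor of $64$.

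The exponent is not determined by the longest run of consecutive derivatives in $V$. For $d=1$, the space $\spn\{\phi,\phi',\phi''',\phi^{(5)},\dots,\phi^{(2M-3)}\}$ contains no triple $f,f',f''$ with $f\ne0$. Nevertheless, it has the largest possible exponent $2M-1$ (Appendix~\ref{app:spectrum}).

\subsection{Windowed polynomials}
Let $u(t)=1-\norm t_2^2$, and let $w=e^{-1/u}$ on the open unit ball and $w=0$ elsewhere. Take $B>2$, and let $V$ consist of the functions $pw$, where $p$ is a polynomial of degree at most $4n$. This space is steerable. It satisfies Assumption~1 because all its nonzero elements have the same support.

If $u^m$ divides $p$ and $m\ge2$, then $\partial_j(pw)=qw$, where $u^{m-2}$ divides $q$ and $\deg q\le\deg p$. Hence $V\supset V_n(u^{2n}w)$. Enlarging a space can only decrease $\gamma$, so $\kappa\ge2n+1$. Thus large exponents arise even when no derivatives are added on purpose.

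\subsection{Even and fractional exponents}
In the plane, Theorem~\ref{thm:spectrum}(d) gives $\kappa=4$ with six basis functions and $\kappa=7/2$ with ten. In all these constructions, $\gamma$ vanishes to order at most $3$ along every line through the origin. The order $\kappa$ is attained along the curve $h=(u^n,u^{n+1})$. Therefore the exponent cannot be found by examining one direction at a time.

\section{Discussion and future research}\label{sec:future}

We determined which localization rates the linear subspace model can produce, and how to attain them with the optimal constant. An exponent larger than one requires an exact relation between $V$ and its derivatives, but its effect persists under perturbation. Suppose that $A:V\to H^1(\R^d)$ is linear with $\norm{Af}_{H^1}\le\epsilon\norm f$, where $\epsilon\le1/2$. The identity
\[
T_h(f+Af)-(g+Ag)=(T_hf-g)+(T_h-I)Af+A(f-g)
\]
shows that the angle function of $(I+A)V$ is at most $2\gamma(h)+O(\epsilon|h|)$. Its minimum over $|h|=s$ is therefore still $O(s^\kappa)$ for $s\ge\epsilon^{1/(\kappa-1)}$.

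Our statistical results are asymptotic, and we have not tested them numerically. They assume a wider separation and a more special noise than~\cite{Eldar,MorWaknin}. If the noise has a spectral density between two positive constants, adding independent noise compares it with white noise in both directions. The minimax accuracy then still has the order of $\delta_L$, but we do not obtain the constant. It also remains to find the exact loss of the peak rule for general spaces when $d\ge2$, and to treat bases that are not smooth at the boundary of their support, such as truncated Fourier--Bessel functions.

\begin{appendices}

\section{Auxiliary claims}\label{app:aux}

Implied constants may depend on $V$ and on other fixed parameters, but not on $h$, $L$ or the configuration. Let $D=-\nabla$ and $T_h^{(k)}=\sum_{j<k}(h\cdot D)^j/j!$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\norm{T_hf-T_h^{(k)}f}\lesssim|h|^k\norm f\qquad(f\in V).
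\end{equation}
Let $P_t$ and $Q_t$ be the orthogonal projections onto $T_tV$ and $T_tU$. They have finite rank, so they can be applied to $y$, and
\[
S^y(t)=\norm{P_ty}^2,\qquad R^y(t)=\norm{Q_ty-P_ty}^2 .
\]
Since $1-\gamma(h)^2=\norm{P_0P_h}^2$, the function $\gamma$ is continuous and even. For $w\in T_tV$ and $w'\in T_{t'}V$,
\begin{equation}\label{eq:angle}
\norm{w-w'}\ge\gamma(t-t')\norm w,\qquad \norm{P_{t'}w}^2\le\big(1-\gamma(t-t')^2\big)\norm w^2 .
\end{equation}
We write $[X^\nu]F$ for the coefficient of $X^\nu$ in a power series $F$.

\begin{claim}[Approximating the exponential from a space of polynomials]\label{claim:poly}
Let $W\subset\R[X]$ be a space of dimension $m\ge1$, with any norm. There is a finite set $\mathcal I$ of nonnegative integers such that, for all small $s\ne0$ and all $p,q\in W$,
\[
\max_{\nu\in\mathcal I}\big|[X^\nu](e^{sX}q-p)\big|\gtrsim|s|^{2m-1}\norm q .
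\]
\end{claim}
\begin{proof}
Choose a basis of monic polynomials $w_1,\dots,w_m$ with degrees $n_1<\dots<n_m$. Split the indices into consecutive blocks as follows. A block starting at $j$ consists of $j,\dots,j+b-1$, where $b\le m-j+1$ is the largest integer such that
\begin{equation}\label{eq:polya}
n_{j+i}\le n_j+2i\qquad(0\le i<b).
\end{equation}
Attach to it the integer interval $[n_j,n_j+2b-1]$, which contains the degrees of the block. The next block, if there is one, starts at a degree larger than $n_j+2b$. So consecutive intervals are separated by at least one integer.

Let $\mathcal I$ be the union of the intervals. It has $2m$ elements. Let $\rho:\mathcal I\to\{0,\dots,2m-1\}$ be the increasing bijection. For $\nu>\nu'$ in $\mathcal I$ we have $0<\rho(\nu)-\rho(\nu')\le\nu-\nu'$, with equality exactly when $\nu$ and $\nu'$ lie in the same interval.

Consider the $2m\times2m$ matrix
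\[
A(s)_{\nu,(j,\theta)}=s^{\rho(n_j)-\rho(\nu)}\,[X^\nu]\big(e^{\theta sX}w_j\big),\qquad \nu\in\mathcal I,\quad 1\le j\le m,\quad\theta\in\{0,1\}.
\]
If $\nu<n_j$, the entry tends to zero as $s\to0$. If $\nu\ge n_j$, then, with $0^0=1$,
\[
[X^\nu]\big(e^{\theta sX}w_j\big)=\frac{(\theta s)^{\nu-n_j}}{(\nu-n_j)!}+O\big(|s|^{\nu-n_j+1}\big).
\]
So the entry tends to $\theta^{\nu-n_j}/(\nu-n_j)!$ if $\nu$ and $n_j$ lie in the same interval, and to zero otherwise. Thus $A(s)$ converges to a block diagonal matrix.

We show that each diagonal block is invertible. This is a case of P\'olya's theorem~\cite{Polya}, and we include the short argument. For the block starting at $j$, put $r_i=n_{j+i}-n_j$. A nonzero left null vector $(c_0,\dots,c_{2b-1})$ gives a nonzero polynomial $F(\theta)=\sum_{\nu<2b}c_\nu\theta^\nu/\nu!$ with
\[
F^{(r_i)}(0)=F^{(r_i)}(1)=0\qquad(0\le i<b).
\]
For $r\le\deg F$, let $Z_r$ be the number of distinct zeros of $F^{(r)}$ in $[0,1]$. Then $Z_0\ge2$. For $r\ge1$, Rolle's theorem gives $F^{(r)}$ at least $Z_{r-1}-1$ zeros in $(0,1)$, and there are two more at the endpoints when $r$ is one of the $r_i$. By induction and~\eqref{eq:polya},
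\[
Z_r\ge2\,\#\{i:r_i\le r\}-r\ge2(\lfloor r/2\rfloor+1)-r\ge1 .
\]
For $r=\deg F$ this says that a nonzero constant has a zero, a contradiction.

Hence $A(s)^{-1}$ is bounded for small $s\neq0$. Write $q=\sum c_{j,1}w_j$ and $-p=\sum c_{j,0}w_j$. The matrix $A(s)$ maps the vector $(s^{-\rho(n_j)}c_{j,\theta})$ to the vector $(s^{-\rho(\nu)}[X^\nu](e^{sX}q-p))$. The claim follows because $0\le\rho\le2m-1$.
\end{proof}

\begin{claim}[A universal lower bound for the angle]\label{claim:lower}
For small $h$, we have $\gamma(h)\gtrsim|h|^{2M-1}$. If $V=V_n(\phi)$, then $\gamma(h)\gtrsim|h|^{2n+1}$.
\end{claim}
\begin{proof}
Let the ring $\R[\xi]=\R[\xi_1,\dots,\xi_d]$ act on $C_c^\infty(\R^d)$ by $p\cdot f=p(D)f$, and let $\mathcal M$ be the module generated by $V$. It is finitely generated, and the Fourier transform shows that it is torsion-free. Hence for each nonzero $f\in V$ there is a module homomorphism $\Pi:\mathcal M\to\R[\xi]$ with $\Pi f\ne0$. To obtain it, take a linear functional on the vector space $\mathcal M\otimes_{\R[\xi]}\R(\xi)$ that does not vanish at $f$, and clear denominators.

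Fix a coordinate $l$. Choose $\xi^0\in\R^d$ with $(\Pi f)(\xi^0)\ne0$, and define $\pi:\mathcal M\to\R[X]$ by $(\pi g)(X)=(\Pi g)(\xi^0+Xe_l)$. Then $\pi f\ne0$, and
\[
\pi\big((h\cdot D)g\big)=(h\cdot\xi^0+h_lX)\,\pi g\qquad(g\in\mathcal M).
\]
As $V$ is finite-dimensional, finitely many such maps $\pi$ are jointly injective on $V$. Let $m\le M$ be the largest dimension of $\pi V$ among them.

Now let $|h|=|h_l|>0$ be small, and let $f,g\in V$ attain the minimum defining $\gamma(h)$. By~\eqref{eq:taylor}, the element $v=T_h^{(2M)}f-g$ of $U$ has norm $O(\gamma(h)+|h|^{2M})$. Each $\pi$ is bounded on the finite-dimensional space $U$. Moreover, each fixed coefficient of $\pi v$ differs by $O(|h|^{2M})$ from the same coefficient of
\[
e^{h_lX}\big(e^{h\cdot\xi^0}\pi f\big)-\pi g .
\]
Apply Claim~\ref{claim:poly} to $W=\pi V$ and sum over the maps $\pi$. This gives
\[
|h|^{2m-1}\lesssim|h|^{2m-1}\sum_\pi\norm{\pi f}\lesssim\gamma(h)+|h|^{2M},
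\]
so $\gamma(h)\gtrsim|h|^{2m-1}$. Since there are only $d$ choices of $l$, the first assertion follows. For $V_n(\phi)$ we may always take $\Pi(p(D)\phi)=p$. Then $\pi V$ consists of polynomials of degree at most $n$, so $m\le n+1$.
\end{proof}

\begin{claim}[Controlling the noise]\label{claim:noise}
Let $E_L$ be the event that $|\ip{z}{T_tu}|\le\mu\norm u$ for all $t\in\Omega$ and $u\in U_{2M}$. Then $\mathbb P[E_L]\to1$.
\end{claim}
\begin{proof}
The Gaussian process $\ip{z}{T_tu}$ has a smooth version and is stationary in $t$. Restrict $t$ to a unit cube and $u$ to the unit sphere of $U_{2M}$. The restricted process has variance one, and its supremum has a finite mean $b$. By the Borell--TIS inequality~\cite[Theorem~2.1.1]{Adler}, the supremum exceeds $b+r$ with probability at most $e^{-r^2/2}$ for $r>0$. Hence, for large $L$, the event $E_L$ fails with probability at most $(L+1)^de^{-(\mu-b)^2/2}$. This tends to zero, since $e^{-\lambda^2/2}=L^{-d}$ and $(\mu-b)^2-\lambda^2\to\infty$.
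\end{proof}

\begin{claim}[Differences of nearby objects lie almost in $U$]\label{claim:local}
Let $t,t'\in\Omega$ with $|t-t'|$ small, and let $v\in T_tV+T_{t'}V$. On $E_L$,
\[
\norm{v-Q_tv}\lesssim|t-t'|\,\norm v,\qquad |\ip{z}{v-Q_tv}|\lesssim\mu\,|t-t'|\,\norm v .
\]
\end{claim}
\begin{proof}
Write $v=T_t(T_hf-g)$ with $h=t'-t$ and $f,g\in V$. Put $r=T_t(T_hf-T_h^{(2M)}f)$. Since $v-r\in T_tU$, we have $v-Q_tv=r-Q_tr$. By~\eqref{eq:taylor}, $\norm r\lesssim|h|^{2M}\norm f$. On $E_L$, Taylor's theorem for the function $t\mapsto\ip{z}{T_tf}$ gives $|\ip zr|\lesssim\mu|h|^{2M}\norm f$, and also $|\ip{z}{Q_tr}|\le\mu\norm r$. Finally, $|h|^{2M-1}\norm f\lesssim\norm v$ by Claim~\ref{claim:lower}.
\end{proof}

\section{Existence of the exponent}\label{app:exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
We use two standard facts~\cite[Chapters~2 and~3]{Basu}. A function defined by a first-order formula in real polynomial inequalities is semialgebraic (Tarski--Seidenberg). A positive semialgebraic function on an interval $(0,s_0)$ is asymptotic at $0$ to $cs^\kappa$, with $c>0$ and $\kappa\in\mathbb Q$ (Puiseux expansion).

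Let $F(s)$ be the minimum of $\norm{T_h^{(2M)}f-g}$ over $|h|=s$ and $f,g\in V$ with $\norm f=1$. The square of this norm is a polynomial in $h$ and the coefficients of $f$ and $g$, so $F$ is semialgebraic. By~\eqref{eq:taylor},
\[
F(s)=\min_{|h|=s}\gamma(h)+O(s^{2M}).
\]
Claim~\ref{claim:lower} gives $F(s)\gtrsim s^{2M-1}$, and taking $g=f$ gives $F(s)\lesssim s$. Hence $F(s)\sim c_Vs^\kappa$ with $1\le\kappa\le2M-1$, and the error $O(s^{2M})$ is negligible.
\end{proof}

\section{The possible exponents}\label{app:spectrum}

Fix a nonzero $\phi\in C_c^\infty(C(0,B))$. The spaces in parts (c) and (d) consist of functions $p(D)\phi$ with $p\in\R[\xi]$. They satisfy Assumption~1. Indeed, if $T_hp(D)\phi=q(D)\phi$ with $p\ne0$, then the Fourier transform shows that $e^{-ih\cdot\omega}$ is a rational function of $\omega$, so $h=0$.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(a)]
Suppose that $(e\cdot D)f\notin V$ for all $e\ne0$ and all nonzero $f\in V$. By compactness, the distance from $(h\cdot D)f$ to $V$ is at least a constant times $|h|\norm f$. Then~\eqref{eq:taylor} with $k=2$ gives $\gamma(h)\gtrsim|h|$, so $\kappa=1$. Otherwise, take nonzero $e$ and $f$ with $g=(e\cdot D)f\in V$. By~\eqref{eq:taylor},
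\[
T_{se}\big(f-\tfrac s2g\big)-\big(f+\tfrac s2g\big)=O(s^3),
\]
so $\kappa\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(b)]
In both cases $\gamma(h)$ depends only on $\norm h_2$. So $\gamma(se)\asymp|s|^\kappa$ for $e=e_1$. Let $A(s)$ be the matrix of $(I-P_0)T^{(2M)}_{se}:V\to U$. Its entries are polynomials in $s$, and its smallest singular value is $\gamma(se)+O(s^{2M})\asymp|s|^\kappa$. The Smith normal form over the ring of rational functions regular at $0$ gives
\[
A(s)=A_1(s)\operatorname{diag}(s^{k_1},\dots,s^{k_M})A_2(s),
\]
where $k_1\le\dots\le k_M$ are integers, $A_1(0)$ is injective and $A_2(0)$ is invertible. Thus $\kappa=k_M$ is an integer.

Let $f(s)\in V$ be given by the last column of $A_2(s)^{-1}$, and let $g(s)=P_0T_{se}f(s)$. These are smooth curves with $g(0)=f(0)\ne0$ and $T_{se}f(s)-g(s)=O(|s|^\kappa)$. Therefore the smooth curve
\[
F(s)=T_{se/2}f(s)-T_{-se/2}g(s)
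\]
in $L^2$ is $O(|s|^\kappa)$. If $\kappa$ were even, the term of order $\kappa$ would cancel in
\[
F(s)-F(-s)=T_{se/2}\big(f(s)+g(-s)\big)-T_{-se/2}\big(g(s)+f(-s)\big).
\]
Since $f(s)+g(-s)\to2f(0)\ne0$, this would give $\gamma(se)=O(|s|^{\kappa+1})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(c)]
The classical diagonal Pad\'e approximant of the exponential provides polynomials $p,q$ of degree $n$ with $q(0)=1$ and $e^\zeta q(\zeta)-p(\zeta)=O(\zeta^{2n+1})$. By~\eqref{eq:taylor},
\[
T_{se_1}q(sD_1)\phi-p(sD_1)\phi=O(s^{2n+1}),
\]
while $q(sD_1)\phi\to\phi$. So $V_n(\phi)$ has $\kappa\ge2n+1$, and Claim~\ref{claim:lower} gives equality.

The second assertion is trivial for $M=1$. For $M\ge2$, let $\vartheta$ be the Taylor polynomial of degree $2M-3$ of the odd function $\tanh(\zeta/2)$. Then $e^\zeta(1-\vartheta)-(1+\vartheta)=O(\zeta^{2M-1})$. The same argument shows that
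\[
\spn\{\phi,\,D_1\phi,\,D_1^3\phi,\dots,D_1^{2M-3}\phi\}
\]
has $\kappa\ge2M-1$, and Theorem~\ref{thm:exponent} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}(d)]
Put $J=2k+2$. For a vector of polynomials $p=(p_0,\dots,p_{k-1})$ in $\R[\xi]^k$, define
\[
\Lambda p=\sum_{j=0}^{k-1}p_j(D)\,D_1^{jJ}\phi .
\]
The map $\Lambda$ is injective on vectors of degree less than $J$. On these vectors, $\norm{\Lambda p}$ is therefore comparable to the largest coefficient of $p$ in absolute value.

Let $G$ be the $k\times k$ shift matrix, $G(p_0,\dots,p_{k-1})=(p_1,\dots,p_{k-1},0)$, so that $G^k=0$. Define the commuting matrix polynomials
\[
H=\xi_1I+\xi_2G,\qquad Z=G^nH,\qquad \Phi=\sum_{j\ge1}\frac{Z^{j-1}H}{j!},
\]
where the terms with $j>k$ vanish. Our space is
\[
V=\{\Lambda(p+\Phi q):\ p,q\in\R^k\}.
\]
The constant term of $p+\Phi q$ is $p$, and its coefficient of $\xi_1$ is $q$. So $\dim V=2k$. Below, $\ell=h\cdot\xi$ and $s=|h|$.

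We first show that $\kappa\ge1+k/n$. For small $u>0$, take
\[
h=(u^n,u^{n+1},0,\dots,0),\qquad p=(1,u,\dots,u^{k-1}).
\]
Then $Gp=up+O(u^k)$. Replacing $G$ by $u$ in $\Phi$ gives $u^n\Phi p=\sum_{j=1}^k\ell^jp/j!+O(u^{n+k})$. Since $s^{k+1}\le u^{n+k}$, it follows from~\eqref{eq:taylor} that
\[
T_h\Lambda p=\Lambda\big(p+\Phi(u^np)\big)+O(u^{n+k}).
\]
As $\norm{\Lambda p}\asymp1$, we get $\gamma(h)\lesssim s^{1+k/n}$ along this curve.

For the converse, let $h\ne0$ be any small shift, and put $\eta=\gamma(h)+s^{k+2}$. Since $k+2>1+k/n$, it suffices to prove $\eta\gtrsim s^{1+k/n}$. Since $1+k/n\ge3$, we may assume that
\begin{equation}\label{eq:small}
\eta\le\epsilon_0s^3,
\end{equation}
where $\epsilon_0\le1$ is a small constant chosen below.

Let $f=\Lambda(p+\Phi q)$ and $g=\Lambda(p'+\Phi(q+w))$ attain the minimum defining $\gamma(h)$. Then $|p|+|q|\asymp1$. By~\eqref{eq:taylor}, $T_h^{(k+2)}f-g$ has norm $O(\eta)$, and it is the image under $\Lambda$ of a vector of degree at most $2k+1<J$. So all coefficients of that vector are $O(\eta)$. Write $\equiv$ for equality up to coefficients of size $O(\eta)$. The homogeneous parts of degrees $1$, $2$ and $3$ give
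\begin{align*}
\ell p-Hw&\equiv0,\\
\tfrac12\ell^2p+\ell Hq-\tfrac12ZHw&\equiv0,\\
\tfrac16\ell^3p+\tfrac12(\ell+Z)\ell Hq-\tfrac16Z^2Hw&\equiv0 .
\end{align*}
Substituting each relation into the following ones, we obtain
\begin{equation}\label{eq:three}
Hw\equiv\ell p,\qquad \ell Hq\equiv\tfrac12(Z-\ell)\ell p,\qquad (Z^2-\ell^2)\ell p\equiv0 .
\end{equation}

The product $\ell Hq$ is nonzero whenever $h$ and $q$ are nonzero. By compactness, its largest coefficient is at least a constant times $s|q|$. The second relation in~\eqref{eq:three} therefore gives $|q|\lesssim|p|+\eta/s$, and so $|p|\asymp1$.

The first relation reads $w\equiv h_1p$, $Gw\equiv h_2p$, and $h_lp\equiv0$ for $l\ge3$. Hence $|h_l|\lesssim|h_1|+\eta$ for all $l$, so $|h_1|\asymp s$. Put $u=h_2/h_1=O(1)$. Then $Gp=up+O(\eta/s)$, and so $G^jp=u^jp+O(\eta/s)$ for $j\le k$. We use this first with $G^k=0$, and then with the coefficient of $\xi_1^3$ in the third relation, which is $(G^{2n}-h_1^2)h_1p$. We get
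\begin{equation}\label{eq:u}
|u|^k\lesssim\eta/s,\qquad |u^{2n}-h_1^2|\lesssim\eta/s\le\epsilon_0s^2 .
\end{equation}
The implied constants do not depend on $\epsilon_0$. For small enough $\epsilon_0$, the second bound gives $|u|\gtrsim s^{1/n}$. The first then gives $\eta\gtrsim s^{1+k/n}$, as required.
\end{proof}

The proof shows that~\eqref{eq:small} forces $s^{1/n}\lesssim|h_2/h_1|\lesssim s^{2/k}$. On a fixed line through the origin this fails for small $s$. Hence $\gamma(h)\gtrsim|h|^3$ on each such line, as stated in Section~\ref{sec:examples}.

\section{The minimax accuracy}\label{app:minimax}

Under Assumption~1, $\gamma$ is continuous, positive away from $0$, and equal to $1$ for $|h|\ge B$. So $\gamma(h)\to0$ forces $h\to0$. Theorem~\ref{thm:exponent} then gives
\begin{equation}\label{eq:invert}
\gamma(h)\le(2+o(1))\lambda/a_L\quad\Longrightarrow\quad|h|\le(1+o(1))\delta_L .
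\end{equation}
All $o(1)$ terms below are uniform over the objects and over $\mathcal X_L$.

\begin{claim}[One peak per object]\label{claim:peaks}
For large $L$, on $E_L$, step~2 records exactly $N$ peaks. They can be labeled so that $t_i$ maximizes $S^y$ over $\overline{C(\tau_i,2B)}$. Moreover, $\tau_i\in K_i$, and $|t-\tau_i|=o(1)$ for $t=t_i$ and for all $t\in K_i$.
\end{claim}
\begin{proof}
On $E_L$ we have $\norm{P_tz}\le\mu$ on $\Omega$. Outside the cubes $\overline{C(\tau_i,2B)}$ we have $P_tx=0$, so $S^y\le\mu^2<4\lambda^2$. Inside the $i$th cube, $P_tx=P_tx_i$, so by~\eqref{eq:angle},
\begin{equation}\label{eq:height}
\sqrt{S^y(t)}\le\norm{x_i}\sqrt{1-\gamma(t-\tau_i)^2}+\mu,\qquad \sqrt{S^y(\tau_i)}\ge\norm{x_i}-\mu>2\lambda .
\end{equation}
Since $\mu/a_L\to0$, every $t$ in this cube with $\sqrt{S^y(t)}\ge\norm{x_i}-3\mu$ satisfies $|t-\tau_i|=o(1)$.

This applies to any maximizer $t_i$ over the cube. By Assumption~2, removing $C(t_i,3B)$ removes the whole $i$th cube and no part of any other. Hence step~2 records one maximizer from each cube and then stops. By~\eqref{eq:height}, $\sqrt{S^y(t_i)}$ is within $\mu$ of $\norm{x_i}$. So every $t\in K_i$ lies in the $i$th cube and has $\sqrt{S^y(t)}\ge\norm{x_i}-3\mu$, and $\tau_i$ satisfies the first condition defining $K_i$. It also satisfies the second, because $R^y(\tau_i)\le\norm{Q_{\tau_i}z}^2\le\mu^2$.
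\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Work on $E_L$. Let $t,t'\in K_i$, and put $w=P_ty$, $w'=P_{t'}y$ and $v=w-w'$. No object other than $x_i$ meets $C(t,B)\cup C(t',B)$. By the definition of $K_i$, we have $\norm{Q_t(y-w)}\le\mu$, and so $\norm{Q_t(x_i-w)}\le2\mu$. Claim~\ref{claim:local}, applied to $x_i-w$, gives $\norm{x_i-w}\le3\mu$ for large $L$. Now
\[
\ip{y-w}{v}=\ip{Q_t(y-w)}{v}+\ip{x_i-w}{v-Q_tv}+\ip{z}{v-Q_tv}.
\]
Since $|t-t'|=o(1)$, Claim~\ref{claim:local} gives $|\ip{y-w}{v}|\le(1+o(1))\lambda\norm v$. The same bound holds with $w'$ in place of $w$. As $\norm v^2=\ip{y-w'}{v}-\ip{y-w}{v}$, we obtain $\norm v\le(2+o(1))\lambda$.

On the other hand, $\norm v\ge\gamma(t-t')(a_L-3\mu)$ by~\eqref{eq:angle}. By~\eqref{eq:invert}, $|t-t'|\le(1+o(1))\delta_L$. Thus the smallest box containing $K_i$ has all sides at most $(1+o(1))\delta_L$. It contains $\tau_i$, so its center lies in $C(\tau_i,(1+\epsilon)\delta_L)$ for large $L$. Claim~\ref{claim:noise} completes the proof.
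\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b) and (c)]
Let $s$ be the tolerance in the statement. By Theorem~\ref{thm:exponent}, there are $h$ with $|h|=s$ and unit vectors $f,g\in V$ such that $\norm{T_hf-g}\sim c_Vs^\kappa$. (Normalizing the minimizer $g$ changes the distance by $O(\gamma(h)^2)$.) Let $v_1,\dots,v_N$ be the points of $4B\mathbb Z^d\cap C(0,L-4B)$, so that $N\asymp L^d$. Use independent fair bits to choose, for each $i$, between
\begin{equation}\label{eq:prior}
(x_i,\tau_i)=(a_LT_{v_i}g,\ v_i)\qquad\text{and}\qquad(x_i,\tau_i)=(a_LT_{v_i+h}f,\ v_i+h).
\end{equation}
For large $L$ this is a prior on $\mathcal X_L$, and it suffices to prove the bounds on average over it.

The differences between the two alternatives have disjoint supports and a common norm $\Delta\sim a_Lc_Vs^\kappa$. Hence the likelihood depends on the bits only through independent statistics $Y_i=\pm\Delta/2+\zeta_i$, where the sign is the $i$th bit and $\zeta_i$ is standard normal. Given $y$, the bits are independent, with log-odds $\Delta Y_i$. The cubes $C(v_i,s)$ and $C(v_i+h,s)$ are disjoint, so a point returned in one of them is a guess of the $i$th bit.

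In (b), $\Delta/2\sim(1-\epsilon)^\kappa\lambda$. Recovery requires guessing every bit correctly. The best guess is the sign of $Y_i$, and it errs with probability
\[
p_L=\mathbb P[\zeta_1>\Delta/2]=L^{-d(1-\epsilon)^{2\kappa}+o(1)} .
\]
So recovery has probability at most $(1-p_L)^N\to0$.

In (c), $\Delta\sim(1-\epsilon)^\kappa\lambda$. Fix $\beta$ with $d(1-\epsilon)^{2\kappa}<\beta<d$. With probability tending to one, all but $o(N)$ indices have $|\zeta_i|\le\sqrt\lambda$, and hence $|\Delta Y_i|\le\beta\log L$. For these indices, each value of the bit has posterior probability at least $L^{-\beta}/2$. For fixed $\eta>0$, the probability of guessing at least $\eta N$ bits without an error is therefore at most
\[
o(1)+(1-L^{-\beta}/2)^{\eta N/2}\to0 .
\]
A wrong guess is a false detection. So the average power is at most the average FWER plus $\eta+o(1)$, and $\eta$ is arbitrary.
\end{proof}

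\section{The accuracy of the peak rule}\label{app:peak}

The next claim says that an object cannot fit three distinct centers as closely as it can fit two. In one dimension, its proof is a form of Richardson extrapolation.

\begin{claim}[No third center]\label{claim:triple}
Suppose that $d=1$ and $\kappa>1$, or that $V=V_n(\phi)$ with $n\ge1$. Fix $\epsilon,b>0$. For small $s$, there are no points $t_0,t_1,t_2$ with pairwise distances in $[\epsilon s,2s]$ and functions $w_j\in T_{t_j}V$ such that $\norm{w_0}=1$ and $\norm{w_j-w_0}\le bs^\kappa$ for $j=1,2$.
\end{claim}
\begin{proof}
Suppose that such triples exist along a sequence $s\to0$. We pass to subsequences without comment.

First let $d=1$. For $r>0$, consider the $2M$-dimensional subspace
\[
\Gamma_r=\big\{\big(f,\ r^{-\kappa}(T_r^{(2M)}f-g)\big):\ f,g\in V\big\}\subset V\times U .
\]
As $\kappa$ is an integer, its Pl\"ucker coordinates are rational functions of $r$. So $\Gamma_r$ converges in the Grassmannian to a subspace $\Gamma$ as $r\to0^+$. By Theorem~\ref{thm:exponent} and~\eqref{eq:taylor},
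\begin{equation}\label{eq:Gamma}
\norm e\ge c_V\norm f\qquad\text{for all }(f,e)\in\Gamma .
\end{equation}
After translating and relabeling, the three points are $0,\theta h,h$, where $h\asymp s$ and $\theta\to\theta_*\in(0,1)$. The three functions are $f_0,T_{\theta h}f_1,T_hf_2$, where $f_0,f_1,f_2\in V$ converge to a common unit vector $f$. Put
\[
e_{01}=\frac{T_{\theta h}f_1-f_0}{h^\kappa},\qquad e_{12}=\frac{T_{(1-\theta)h}f_2-f_1}{h^\kappa},\qquad e_{02}=\frac{T_hf_2-f_0}{h^\kappa}=e_{01}+T_{\theta h}e_{12}.
\]
These vectors are bounded and lie within $O(h)$ of the finite-dimensional space $U$. So they converge to limits in $U$ that satisfy $e^*_{02}=e^*_{01}+e^*_{12}$. Using $\Gamma_{\theta h}$, $\Gamma_{(1-\theta)h}$ and $\Gamma_h$, we see that $\Gamma$ contains
\[
(\theta_*^\kappa f,\ e^*_{01}),\qquad((1-\theta_*)^\kappa f,\ e^*_{12}),\qquad(f,\ e^*_{02}).
\]
It therefore contains $\big((1-\theta_*^\kappa-(1-\theta_*)^\kappa)f,\ 0\big)$. Since $\kappa>1$, the first component is nonzero, contradicting~\eqref{eq:Gamma}.

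Now let $V=V_n(\phi)$, so that $\kappa=2n+1$. Translate so that $t_0=0$ and $w_0=p(D)\phi$. We may assume that $p\to p_*\ne0$ and that the points $t_j/s$ converge to distinct limits $\theta_j$. Choose $e\in\R^d$ such that the numbers $\theta_j\cdot e$ are distinct and $p_*(Xe)$ is not the zero polynomial in $X$. Write $p(Xe)=\sum_{k\le n}b_kX^k$, and set
\[
F(r)=\sum_{k\le n}b_k\frac{r^{2n-k}}{(2n-k)!},\qquad\text{so that}\qquad F^{(i)}(r)=[X^{2n-i}]\big(e^{rX}p(Xe)\big)\quad(0\le i<n).
\]
Each $T_{-t_j}w_0$ lies within $O(s^{2n+1})$ of $V$. The derivatives of $\phi$ are linearly independent. So, by~\eqref{eq:taylor}, the coefficients of $e^{-t_j\cdot\xi}p(\xi)$ of degrees $n+1,\dots,2n$ are $O(s^{2n+1})$. Hence
\[
F^{(i)}(-t_j\cdot e)=O(s^{2n+1})\qquad(0\le i<n,\ j=0,1,2).
\]
For the polynomial $r\mapsto F(sr)$, of degree at most $2n$, these are $3n\ge2n+1$ Hermite interpolation conditions at three nodes with distinct limits. Its coefficients are therefore $O(s^{2n+1})$. This gives $b_k=O(s)$ for all $k$, contradicting the choice of $e$.
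\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
Work on $E_L$, label the peaks as in Claim~\ref{claim:peaks}, and put $w=P_{t_i}y$. We have
\[
2\ip yw-\norm w^2=S^y(t_i)\ge S^y(\tau_i)\ge2\ip{y}{x_i}-\norm{x_i}^2 .
\]
Rearranging gives $\norm{w-x_i}^2\le2\ip{z}{w-x_i}$. By the definition of $E_L$ and Claim~\ref{claim:local}, the right side is at most $(2+o(1))\lambda\norm{w-x_i}$. Thus
\begin{equation}\label{eq:fit}
\norm{w-x_i}\le(2+o(1))\lambda .
\end{equation}
By~\eqref{eq:angle} and~\eqref{eq:invert}, $|t_i-\tau_i|\le(1+o(1))\delta_L$. This proves the first assertion.

For the second, fix $0<\epsilon'<1/2$, put $s=(1-\epsilon')\delta_L$, and use the prior~\eqref{eq:prior}. Let $(x_i',\tau_i')$ be the alternative that was not chosen. Suppose that $E_L$ holds and that the peak rule achieves recovery at $2(1-\epsilon')s$. Then
\[
|t_i-\tau_i|<(1-\epsilon')s,\qquad|\tau_i-\tau_i'|=s,\qquad \epsilon's<|t_i-\tau_i'|<2s .
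\]
The function $x_i/a_L$ has norm one. By construction and by~\eqref{eq:fit}, both $x_i'/a_L$ and $w/a_L$ lie within $O(s^\kappa)$ of it. For large $L$, Claim~\ref{claim:triple} therefore forces $|t_i-\tau_i|<\epsilon's<s/2$ for every $i$. So the peak rule achieves recovery at $s$.

By the proof of Theorem~\ref{thm:minimax}(b), recovery at $s$ has probability tending to zero under the prior. Since $\mathbb P[E_L]\to1$, the same is true of recovery at $2(1-\epsilon')^2\delta_L$. Choosing $\epsilon'$ with $2(1-\epsilon')^2\ge2-\epsilon$ completes the proof.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}
\bibitem{Adler} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{Basu} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{Debarnot} V.~Debarnot and P.~Weiss. Blind inverse problems with isolated spikes. arXiv:2111.02093, 2021.
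\bibitem{Donoho} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{The Annals of Statistics}, 19:633--667, 1991.
\bibitem{Eldar} A.~Eldar, K.~Mor Waknin, S.~Davenport, T.~Bendory, A.~Schwartzman, and Y.~Shkolnisky. Object detection under the linear subspace model with application to cryo-EM images. arXiv:2405.00364, 2024.
\bibitem{Green} A.~Green and J.~Taylor. Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059, 2025.
\bibitem{Heinrich} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{The Annals of Statistics}, 46:2844--2870, 2018.
\bibitem{Micchelli} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.
\bibitem{MorWaknin} K.~Mor Waknin and Y.~Shkolnisky. Multiple testing for detecting rotated templates in Gaussian noise. arXiv:2611.39638, 2026.
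\bibitem{Polya} G.~P\'olya. Bemerkung zur Interpolation und zur N\"aherungstheorie der Balkenbiegung. \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 11:445--449, 1931.
\bibitem{Rotnitzky} A.~Rotnitzky, D.~R. Cox, M.~Bottai, and J.~Robins. Likelihood-based inference with singular information matrix. \emph{Bernoulli}, 6:243--284, 2000.
\end{thebibliography}

\end{document}
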